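\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\Pp}{P_{V^\perp}}

\title{Dimension-free convergence rates for forward-Douglas-Rachford splitting under random constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
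\maketitle

\begin{abstract}
The forward-Douglas-Rachford splitting (FDRS) algorithm minimizes the sum of a nonsmooth and a smooth convex function over an affine subspace. In the worst case, its last iterate has objective error of order $1/\sqrt{k}$, and its distance to a solution obeys no dimension-free rate. We prove faster rates, for an arbitrary convex objective, when the constraint is random.

We work in $\R^d$ with a uniformly random subspace whose dimension and codimension are proportional to $d$, and with a Gaussian offset and linear cost of constant size. With high probability, every primal-dual solution of bounded norm satisfies a cubic growth condition and a H\"older error bound with exponent $1/2$, at all distances from order $(\log d/d)^{1/4}$ to order one. The constants depend neither on $d$ nor on the nonsmooth function. If FDRS starts at bounded distance from such a solution, then the objective error, infeasibility, and squared distance of its last iterate are $O(1/k)$ for $k\le (d/\log d)^{1/2}$. A restarted variant has objective error and infeasibility $O(1/k^2)$ for $k\le (d/\log d)^{1/4}$. The exponents in the growth condition and the error bound are optimal, already for $\ell_1$ minimization. The main tool is a dimension-free rigidity inequality for proximal operators in Gaussian space.
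\end{abstract}

\section{Introduction}

Splitting methods solve a structured convex problem by treating its terms one at a time. The forward-Douglas-Rachford splitting (FDRS) algorithm of Brice\~no-Arias~\cite{briceno} applies to
\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{x\in V+b}\quad f(x)+g(x)+\dotp{c,x},
\end{equation}
where $f$ is convex, $g$ is convex and smooth, and $V\subseteq\R^d$ is a subspace. An iteration needs only the proximal operator of $f$, the gradient of $g$, and the projection onto $V$. For $g=0$ it is Douglas-Rachford splitting.

Davis~\cite{davis}, building on Davis and Yin~\cite{davisyin}, determined the worst-case behavior of FDRS in Hilbert space. The averaged (ergodic) iterate has objective error $O(1/k)$. The last (nonergodic) iterate has error $o(1/\sqrt k)$, and this is sharp. The iterates can approach their limit arbitrarily slowly, even when $f$ and $g$ are strongly convex.

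The slow examples of~\cite{davis} place $V$ at tiny angles to the domain of $f$. It is natural to ask whether a convex function can be slow for FDRS when it is not matched to the subspace in this way. Lower bounds on angles will not settle the question. A convex function can have exponentially many faces, and a random subspace makes very small angles with any face of complementary dimension. We show that a random constraint nevertheless forces a quantitative form of regularity on every convex objective.

\subsection*{Application: programs with Gaussian data}
Let $A\in\R^{m\times d}$, $b_0\in\R^m$, and $c_0\in\R^d$ have independent $N(0,1/d)$ entries, with $m/d$ bounded away from $0$ and $1$. Consider
\begin{equation}\label{eq:gauss}
\operatorname*{minimize}\quad f(x)+g(x)+\dotp{c_0,x}\qquad\text{subject to}\quad Ax=b_0.
\end{equation}
Suitable choices of $f$ and $g$ give random linear, quadratic, and semidefinite programs, as well as minimum-norm interpolation in any norm. A fixed cost vector, or a fixed signal $\bar x$ in a constraint $A(x-\bar x)=b_0$, can be absorbed into $f$ and $g$. Lemma~\ref{lem:transfer} shows that our results cover~\eqref{eq:gauss}. They do not cover problems with only a few constraints, such as the support vector machine in~\cite{davis}.

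\subsection{Goals, challenges, and approaches}

We seek rates that depend neither on the dimension nor on any regularity of $f$. Put $\eps_d:=\sqrt{(\log d)/d}$. The following statements hold with high probability in the random model of Assumption~\ref{as:random}. They concern primal-dual solutions of bounded norm and points at bounded distance from them.

\begin{enumerate}
\item[(i)] The primal and dual problems both grow at least cubically, at distances above order $\sqrt{\eps_d}$ (Theorem~\ref{thm:growth}). Hence the squared distance to the solution is at most a constant times the sum of the FDRS residual and $\eps_d$ (Corollary~\ref{cor:eb}).
\item[(ii)] For $k\le1/\eps_d$, the last iterate of unmodified FDRS attains the ergodic rate $O(1/k)$, and its squared distance to the solution is also $O(1/k)$. For larger $k$, the worst-case bound on the objective error improves by the factor $\sqrt{\eps_d}$ (Theorem~\ref{thm:nonergodic}).
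\item[(iii)] A restarted variant with a fixed schedule has residual, objective error, and infeasibility $O(1/k^2)$ for $k\le1/\sqrt{\eps_d}$ (Theorem~\ref{thm:restart}). For a general nonexpansive operator, order $1/k$ is the best possible residual~\cite{parkryu}.
\item[(iv)] Both exponents in (i) are optimal (Theorem~\ref{thm:sharp}). We do not prove that the iteration counts in (ii) and (iii) are optimal.
\end{enumerate}

The difficulty is that the solution depends on $V$, and that nothing is known about the shape of $f$ near it. We first use the area formula to compare the solution with the image of a Gaussian vector under a proximal operator. The comparison also shows that this operator cannot be an affine projection. We then prove that such an operator must dissipate at least order $r^3$ between two Gaussian points at distance $r$. This inequality, Proposition~\ref{prop:diss}, is the central new estimate. Finally, Gordon's inequality converts dissipation into growth.

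Earlier improvements of the worst-case rates assume some regularity: smoothness of a further term~\cite{davis,liuhu}, a H\"older error bound~\cite{blt}, or strict complementarity with a condition on the faces~\cite{dly}. Earlier probabilistic analyses treat particular objectives. Examples are quadratics~\cite{pedregosa}, linear inverse problems with enough measurements for recovery~\cite{ors}, and matrix games~\cite{as}. The closest is Xiong's analysis of a restarted primal-dual method on random linear programs~\cite{xiong}. It reaches any accuracy, after a first stage of length polynomial in the dimension. Our bounds concern the complementary regime, in which $k$ is much smaller than $d$.

Several of our tools come from elsewhere. The description of a solution as a proximal image of a Gaussian vector is familiar from high-dimensional statistics~\cite{bayati,toh}, where the stability of near-minimizers has been studied at the level of empirical distributions~\cite{miolane}. The Kac--Rice (area) formula was applied to convex estimation problems in~\cite{asgari}, and a Gaussian comparison after conditioning appears in~\cite{celentano}. Proposition~\ref{prop:diss} is a matrix analogue of the square-root lower bound on Gaussian noise sensitivity~\cite{ledoux}. Its proof combines the Modica--Mortola argument~\cite{modica} with the Christoffel identity behind Liouville's rigidity theorem; see~\cite{fjm,chermisi} for rigidity estimates in fixed dimension.

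\subsection{Notation and facts}

We follow~\cite{bc} for convex analysis. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $P_V$ for the orthogonal projection onto $V$. A \emph{constant} is a positive number that depends only on the parameters $\rho,\sigma,R$ introduced below. In statements about the algorithms it may also depend on $\beta,\gamma,\lambda$. The letters $C$ and $\kappa$ denote large and small constants, which may change from line to line.

We use two facts about Gaussian vectors. First, let $u$ and $v$ be $C$-Lipschitz vector-valued functions of a Gaussian vector with covariance $I/d$, with $\E\|u\|^2,\E\|v\|^2\le r^2$. For $\eps\ge d^{-1/2}$, with probability at least $1-4e^{-d\eps^2/2}$,
\begin{equation}\label{eq:conc}
|\dotp{u,v}-\E\dotp{u,v}|\le C\eps(r+\eps).
\end{equation}
Indeed, by concentration and the Poincar\'e inequality, each of $\|u\pm v\|$ is then within $C\eps$ of its $L^2$ norm, and we polarize.

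Second, let the matrix $G$ and the vectors $\zeta,\xi$ have independent $N(0,1/d)$ entries. Let $S$ be a bounded set, let $\phi:S\to\R$, and let $t>0$ and $a\in\R$. Gordon's inequality~\cite{gordon}, in the form of~\cite[Theorem 3]{toh}, states that
\begin{equation}\label{eq:gordon}
\Pr\Big[\inf_{w\in S}\,\phi(w)+t\|Gw\|<a\Big]\le
2\Pr\Big[\inf_{w\in S}\,\phi(w)+t\|\zeta\|\|w\|-t\dotp{\xi,w}\le a\Big].
\end{equation}
The cited form covers finite $S$. The general case follows by taking a countable dense subset of the graph of $\phi$.

\subsection{Assumptions}

\begin{assump}[Convexity]\label{as:convex}
The functions $f$ and $g$ are deterministic, closed, proper, and convex on $\R^d$, where $d\ge2$. The gradient $\nabla g$ is $(1/\beta)$-Lipschitz. We set $F:=f+g$.
\end{assump}

\begin{assump}[Random constraint]\label{as:random}
Fix $\rho,\sigma\in(0,1)$. The subspace $V$ is uniformly distributed among subspaces of dimension $n=d-m$, where $n,m\ge\rho d$. Given $V$, the vectors
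\[
b\sim N(0,\sigma_b^2\Pp/d)\qquad\text{and}\qquad c\sim N(0,\sigma_c^2P_V/d)
\]
are independent, where $\sigma_b,\sigma_c\in[\sigma,1/\sigma]$.
\end{assump}

\begin{assump}[Parameters]\label{as:param}
The stepsize and relaxation satisfy $0<\gamma<2\beta$ and $0<\lambda<2-\gamma/(2\beta)$.
\end{assump}

These assumptions are in force throughout. A \emph{KKT pair} of~\eqref{eq:prob} is a pair $(x^*,s^*)$ with
\begin{equation}\label{eq:kkt}
s^*\in\partial F(x^*),\qquad \Pp x^*=b,\qquad P_Vs^*=-c.
\end{equation}
Then $x^*$ solves~\eqref{eq:prob}. Fix $R\ge1$, and call the pair \emph{$R$-bounded} if $\|x^*\|,\|s^*\|\le R$. Our theorems describe all $R$-bounded pairs and say nothing when there is none.

\begin{remark}\label{rem:exist}
Suppose that $F$ is $L$-Lipschitz and that $F(v)\ge F(0)+3\|v\|/\sigma-L$ for $v\in V$. With probability $1-e^{-\kappa d}$ we have $\|b\|,\|c\|\le2/\sigma$. Comparison with the feasible point $b$ then gives an $R$-bounded KKT pair, where $R$ depends only on $L$ and $\sigma$. This applies to $F=L\|\cdot\|_1/\sqrt d$ for a large constant $L$, because $\|v\|_1\ge\kappa\sqrt d\,\|v\|$ on $V$ with probability tending to one, by Kashin's theorem~\cite{kashin}.
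\end{remark}

\subsection{The FDRS algorithm}

For $z\in\R^d$, define
\begin{equation}\label{eq:T}
x_V:=P_Vz+b,\quad
x_f:=\prox_{\gamma f}\big(2x_V-z-\gamma P_V\nabla g(x_V)-\gamma c\big),\quad
Tz:=z+x_f-x_V.
\end{equation}

\begin{algo}[Relaxed FDRS]\label{alg:fdrs}
Choose $z^0$. For $k\ge0$, set $z^{k+1}:=z^k+\lambda(Tz^k-z^k)$.
\end{algo}

After a translation by $b$, the map $T$ is the FDRS operator of~\cite{davis}, where it is shown to be $2\beta/(4\beta-\gamma)$-averaged. Thus $T$ is nonexpansive, the sequence $(\|Tz^k-z^k\|)_{k\ge0}$ is nonincreasing, and every fixed point $z^*$ satisfies
\begin{equation}\label{eq:fejer}
\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\lambda\Big(2-\frac{\gamma}{2\beta}-\lambda\Big)\|Tz^k-z^k\|^2.
\end{equation}
We call $\|Tz-z\|$ the \emph{residual}. With $\mathrm{opt}$ the optimal value of~\eqref{eq:prob}, we measure objective error and infeasibility together by
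\[
\mathrm{err}(z):=|F(x_f)+\dotp{c,x_f}-\mathrm{opt}|+\operatorname{dist}(x_f,V+b).
\]

\section{Subgradients and fundamental inequalities}

\subsection{FDRS steps as approximate KKT pairs}

Given a KKT pair, define the Bregman distances
\[
D(u):=F(x^*+u)-F(x^*)-\dotp{s^*,u},\qquad D^*(v):=F^*(s^*+v)-F^*(s^*)-\dotp{x^*,v}.
\]
Let $s\in\partial F(x)$, $u:=x-x^*$, and $v:=s-s^*$. Define the KKT residual
\[
\mathrm{res}(x,s):=\|\Pp x-b\|+\|P_Vs+c\|=\|\Pp u\|+\|P_Vv\|.
\]
The Fenchel--Young equality, and a splitting of $\dotp{u,v}$ along $V$ and $V^\perp$, give
\begin{equation}\label{eq:breg}
D(u)+D^*(v)=\dotp{u,v}\le\max\{\|u\|,\|v\|\}\,\mathrm{res}(x,s).
\end{equation}

\begin{lemma}[FDRS identities]\label{lem:fdrs}
Let $(x^*,s^*)$ be an $R$-bounded KKT pair. Then $z^*:=x^*-\gamma\Pp(s^*-\nabla g(x^*))$ is a fixed point of $T$. For every $z$ there is $s\in\partial F(x_f)$ such that
\begin{gather*}
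\mathrm{res}(x_f,s)\le C\|Tz-z\|,\qquad \|x_f-x^*\|+\|s-s^*\|\le C\|z-z^*\|,\\
\|z-z^*\|\le C\big(\|x_f-x^*\|+\|s-s^*\|+\|Tz-z\|\big).
\end{gather*}
If $\|z-z^*\|\le R$, then $\mathrm{err}(z)\le C\|Tz-z\|$.
\end{lemma}

\begin{proof}
Let $\delta:=Tz-z=x_f-x_V$. The optimality condition of the proximal operator shows that
\[
s:=\gamma^{-1}(x_V-z-\delta)-P_V\nabla g(x_V)-c+\nabla g(x_f)\in\partial F(x_f).
\]
At $z=z^*$ we have $x_V=x^*$, and the argument of the proximal operator is $x^*+\gamma(s^*-\nabla g(x^*))$. Hence $(x_f,s)=(x^*,s^*)$ and $Tz^*=z^*$. The map $z\mapsto(x_f,s)$ is $C$-Lipschitz, which gives the second inequality. Since $x_V-z\in V^\perp$,
\begin{gather*}
\Pp x_f-b=\Pp\delta,\qquad P_Vs+c=P_V\big(\nabla g(x_f)-\nabla g(x_V)-\delta/\gamma\big),\\
z=x_f-\gamma\Pp(s-\nabla g(x_f))-\delta-\Pp\delta.
\end{gather*}
These give the first and third inequalities. Finally,
\[
F(x_f)+\dotp{c,x_f}-\mathrm{opt}=D(x_f-x^*)+\dotp{s^*,\Pp\delta},
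\]
and the first term is nonnegative and bounded by~\eqref{eq:breg}.
\end{proof}

\subsection{The dissipation inequality}

Let $p$ be a proximal operator and let $q:=I-p$. For increments between two points we have $\dotp{\Delta p,\Delta q}\ge0$, and we call this quantity the \emph{dissipation}. It vanishes identically when $p$ is an affine projection. The next result says that it cannot vanish faster than the third power of the distance unless it is small at all scales.

\begin{proposition}[Dissipation inequality]\label{prop:diss}
Let $p$ be the proximal operator of a closed proper convex function on $\R^d$, and let $q:=I-p$. Let $z,z'$ be independent with law $N(0,a^2I)$, where $a>0$. Put $z_\tau:=e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,z'$ and
\[
\cD(\tau):=\E\dotp{p(z_\tau)-p(z),\,q(z_\tau)-q(z)},\qquad 0\le\tau\le\infty.
\]
Then for $0\le\tau\le1$,
\[
\cD(\tau)\ \ge\ \frac{\tau^{3/2}}{50}\,\cD(\infty)\ \ge\ \frac{\tau^{3/2}}{25}\,\E\dotp{p(z),q(z)}.
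\]
\end{proposition}

The proof rests on a rigidity estimate, which is proved in Appendix~\ref{app:rigid}. Here $\|\cdot\|_2$ is the $L^2$ norm for the standard Gaussian measure.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $M$ be the Hessian of a smooth function on $\R^d$. Suppose that $\|M\|_{\rm op}\le1$ everywhere and that $\nabla M$ is bounded. Then
\[
\|M-\E M\|_2^2\le8\,\|I-M^2\|_2\,\|\nabla M\|_2+\tfrac94\|I-M^2\|_2^2.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:diss}]
By scaling, assume $a=1$. The map $N:=p-q$ is a nonexpansive gradient, so its Jacobian $J$ is symmetric with $\|J\|_{\rm op}\le1$ almost everywhere. Let $N=\sum_jN_j$ be its Hermite expansion, and put $a_j:=\|N_j\|_2^2$. The Ornstein--Uhlenbeck semigroup $\cP_\tau$ multiplies $N_j$ by $e^{-j\tau}$. Also, $\nabla N_j$ has degree $j-1$ and squared norm $ja_j$. Since $4\dotp{\Delta p,\Delta q}=\|\Delta z\|^2-\|\Delta N\|^2$,
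\[
2\cD(\tau)=d(1-e^{-\tau})-\sum_{j\ge1}a_j(1-e^{-j\tau})=\int_0^\tau e^{-t}\omega(t)\,dt,
\quad\text{where}\quad\omega(t):=d-\sum_{j\ge1}ja_je^{-(j-1)t}.
\]
The function $\omega$ is nondecreasing and concave, and $\omega(0)=d-\|J\|_2^2\ge0$. In particular $\omega'(t)\le\omega(t)/t$ and $2\cD(\infty)\le\omega(\infty)$.

Fix $t\in(0,1]$. The field $M:=\cP_{t/2}J$ satisfies the hypotheses of Lemma~\ref{lem:rigid}. Since $0\preceq I-M^2\preceq I$, the expansion gives
\[
\|I-M^2\|_2^2\le\E\operatorname{tr}(I-M^2)=\omega(t),\qquad
\|\nabla M\|_2^2=\omega'(t),\qquad
\|M-\E M\|_2^2=\omega(\infty)-\omega(t).
\]
The lemma yields $\omega(\infty)\le(1+\frac94+8t^{-1/2})\,\omega(t)\le12\,t^{-1/2}\omega(t)$. Integrating, we get
\[
\cD(\tau)\ge\frac{\tau^{3/2}\omega(\infty)}{36e}\ge\frac{\tau^{3/2}\cD(\infty)}{50}.
\]
Finally, $\E q=-\E p$, so $\cD(\infty)=2\E\dotp{p,q}+2\|\E p\|^2$.
\end{proof}

\subsection{The distribution of the solution}

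It is easier to compute in the model~\eqref{eq:gauss}, and the next lemma lets us do so. Write $\mu:=m/d$, and let $A^+$ be the pseudoinverse of $A$.

\begin{lemma}[Change of model]\label{lem:transfer}
The law of $(\ker A,\,A^+b_0,\,P_{\ker A}c_0)$ is the mixture of the laws in Assumption~\ref{as:random} with $\sigma_c=1$ and $\sigma_b^2=d/\theta$, where $\theta\sim\chi^2_{n+1}$. The single law with $\sigma_c=1$ and $\sigma_b^2=d/n$ is at most $C\sqrt d$ times this mixture.
\end{lemma}

\begin{proof}
By rotation invariance, $V=\ker A$ is uniform, and $A^+b_0$ is isotropic in $V^\perp$ with a norm independent of $V$. Moreover, $\|A^+b_0\|^2=\dotp{b_0,(AA^\top)^{-1}b_0}$ has the law of a ratio $\chi^2_m/\chi^2_{n+1}$ of independent variables. This proves the first claim. The event $\theta\in[n-1,n]$ has probability at least $\kappa/\sqrt d$. On it, the density of $N(0,I_m/n)$ is at most $(n/\theta)^{m/2}\le C$ times that of $N(0,I_m/\theta)$.
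\end{proof}

A \emph{KKT triple} of~\eqref{eq:gauss} is a triple $(x,s,y)$ with $s\in\partial F(x)$, $Ax=b_0$, and $s+c_0+A^\top y=0$. For fixed $(x,s,y)$, let $\Q_{x,s,y}$ be the law of $A$ conditioned on these two linear equations. Rotate $\R^m$ so that $y$ lies on the first axis. We will see that under $\Q_{x,s,y}$ the last $m-1$ rows of $A$ are distributed as
\begin{equation}\label{eq:rows}
G\Sigma,\qquad\Sigma:=(I+xx^\top)^{-1/2},
\end{equation}
where $G$ has independent $N(0,1/d)$ entries.

For $\ell\ge0$ and $r>0$, the \emph{cell} $(\ell,r)$ is the set of triples with $\big|\|x\|-\ell\big|\le1/d$, $\big|\|y\|-r\big|\le1/d$, and $\|s\|\le R$. We attach to it the numbers
\begin{equation}\label{eq:params}
\nu:=\frac{\sqrt{1+\ell^2}}{r\sqrt\mu},\qquad\alpha:=\nu\sqrt{1+r^2},\qquad\text{so that}\quad\mu\alpha^2\ge\ell^2+1.
\end{equation}
The following proposition is proved in Appendix~\ref{app:compare}.

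\begin{proposition}[Comparison with a Gaussian point]\label{prop:compare}
There is a constant $r_0$ with the following properties.
\begin{enumerate}
\item With probability at least $1-Ce^{-d}$, no KKT triple has $\|x\|,\|s\|\le R$ and $\|y\|\le r_0$.
\item Let $(\ell,r)\in[0,R]\times[r_0,R]$. Let $z\sim N(0,\alpha^2I/d)$, $x:=\prox_{\nu F}(z)$, and $s:=(z-x)/\nu$. Let $\cB$ be a measurable set of triples $(x,s,A)$, and let $\Lambda(z)\ge\s\Q_{x,s,y}(\cB)$ be measurable. Then the probability that some KKT triple in the cell, together with $A$, gives a point of $\cB$ is at most
\[
Cd^3\;\E\Big[\mathbf 1_{\{|\|x\|-\ell|\le1/d,\ \|s\|\le R\}}\;e^{-\kappa d(\dotp{x,z}-\mu\alpha^2)^2}\;\Lambda(z)^{1/2}\Big].
\]
\end{enumerate}
\end{proposition}

\section{Growth and error bounds}

\begin{theorem}[Cubic growth]\label{thm:growth}
There is a constant $C=C(\rho,\sigma,R)$ such that, for every $\eps\ge\eps_d$, the following holds with probability at least $1-e^{-d\eps^2}$. For every $R$-bounded KKT pair and every $u$ with $C\sqrt\eps\le\|u\|\le R$,
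\begin{equation}\label{eq:growth}
D(u)+\|u\|\|\Pp u\|\ge\|u\|^3/C\qquad\text{and}\qquad D^*(u)+\|u\|\|P_Vu\|\ge\|u\|^3/C.
\end{equation}
\end{theorem}

In particular, a feasible point at distance $r\in[C\sqrt\eps,R]$ from $x^*$ has objective error at least $r^3/C$. The proof uses only that $F$ is closed, proper, and convex.

\begin{proof}
\emph{Step 1: reductions.} We may assume that $\eps$ is below any given constant, since otherwise a large $C$ makes the statement empty. It suffices to obtain a failure probability $Cd^7e^{-\kappa d\eps^2}$, because we can then replace $\eps$ by a constant multiple. Assumption~\ref{as:random} and~\eqref{eq:kkt} are preserved by the exchange
\[
(F,V,b,c,x^*,s^*)\longleftrightarrow(F^*,V^\perp,-c,-b,s^*,x^*),
\]
so we prove only the first inequality in~\eqref{eq:growth}.

Rescaling $x$ and $s$ by constants, we may take $\sigma_b^2=d/n$ and $\sigma_c=1$. By Lemma~\ref{lem:transfer}, we may then work in the model~\eqref{eq:gauss}, at the cost of a factor $C\sqrt d$ in probability. Outside an event of probability $Ce^{-\kappa d}$, we have $\|c_0\|\le2$ and all singular values of $A$ lie in $[\kappa,3]$; see~\cite{ds}. Then $\|Au\|$ is comparable to $\|\Pp u\|$, and each $R$-bounded pair extends to a KKT triple with $\|y\|\le C$. Enlarge $R$ accordingly. By Part 1 of Proposition~\ref{prop:compare}, it suffices to treat $Cd^2$ cells. Fix one of them.

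\emph{Step 2: two moment conditions.} Let $p:=\prox_{\nu F}$, $q:=I-p$, $z\sim N(0,\alpha^2I/d)$, and $x:=p(z)$. We may assume that the indicator in Proposition~\ref{prop:compare} is nonzero for some $z$. Then $\|p(0)\|\le C$, and~\eqref{eq:conc} applies to $\|x\|^2$ and $\dotp{x,z}$. By the proposition, the cell contains a KKT triple with probability at most $Cd^3e^{-\kappa d\eps^2}$ unless
\begin{equation}\label{eq:moments}
|\E\|x\|^2-\ell^2|\le C\eps\qquad\text{and}\qquad|\E\dotp{x,z}-\mu\alpha^2|\le C\eps.
\end{equation}
So assume~\eqref{eq:moments}. By~\eqref{eq:params}, $\E\dotp{p(z),q(z)}\ge1-C\eps\ge1/2$. Proposition~\ref{prop:diss} now gives
\begin{equation}\label{eq:Dlower}
\cD(\tau)\ge\tau^{3/2}/50\qquad(0\le\tau\le1).
\end{equation}

\emph{Step 3: growth at one scale.} Let $C_1$ and $K$ be large constants, to be chosen below. Fix $\tau\in[C_1\eps,1/C_1]$ and put $t:=\alpha\sqrt{1-e^{-2\tau}}$. Write $D$ for the Bregman distance at $(x,s)$. Let $\cB$ be the event that
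\[
\nu D(u)+t\|Au\|<\tau^{3/2}/100\quad\text{for some $u$ with }K\sqrt\tau\le\|u\|\le2K\sqrt\tau.
\]
By~\eqref{eq:rows} and~\eqref{eq:gordon}, we may take for $\Lambda(z)$ twice the conditional probability, given $z$, that the infimum of
\[
H(u):=\nu D(u)+t\|\zeta\|\|\Sigma u\|-t\dotp{\xi,\Sigma u}
\]
over this annulus is at most $\tau^{3/2}/100$. Here $\zeta\in\R^{m-1}$ and $\xi\in\R^d$ have independent $N(0,1/d)$ entries and are independent of $z$.

We bound $H$ from below using a subgradient at the point $z_\tau:=e^{-\tau}z+t\xi$. Let $\Delta$ denote increments from $z$ to $z_\tau$. The subgradient inequality for $\nu F$ at $p(z_\tau)$, and then at $p(z)$, gives
\[
\nu D(u)\ge\dotp{\Delta q,u}-\dotp{\Delta p,\Delta q}\qquad\text{for all }u.
\]
Define $v:=t\Sigma\xi-\Delta q=\Delta p+(1-e^{-\tau})z+t(\Sigma-I)\xi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:H}
H(u)\ge\big(t\|\zeta\|-\|\Sigma^{-1}v\|\big)\|\Sigma u\|-\dotp{\Delta p,\Delta q}.
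\end{equation}

The pair $(z,z_\tau)$ is exchangeable, and $\E[z_\tau\mid z]=e^{-\tau}z$. Therefore
\begin{gather*}
\E\dotp{\Delta p,\Delta z}=-2\E\dotp{\Delta p,z}=2(1-e^{-\tau})\E\dotp{x,z},\\
\E\|\Delta p\|^2=-2\E\dotp{\Delta p,x}=\E\dotp{\Delta p,\Delta z}-\cD(\tau).
\end{gather*}
Also, $t^2\ge2\alpha^2(1-e^{-\tau})-\alpha^2\tau^2$, and both $\Delta p$ and $\Delta q$ have $L^2$ norm at most $C\sqrt\tau$. Now apply~\eqref{eq:conc} and~\eqref{eq:moments}, and use $\eps\le\tau$. With probability at least $1-Ce^{-\kappa d\eps^2}$ we have
\begin{gather*}
\|\Delta p\|^2\le t^2\mu-\cD(\tau)+C(\tau^2+\eps\sqrt\tau),\qquad
\dotp{\Delta p,\Delta q}\le\cD(\tau)+C\eps\sqrt\tau,\\
|\dotp{\Delta p,z}|+|\dotp{\Delta p,x}|\le C\tau,\qquad
|\dotp{\xi,x}|+\big|\|\zeta\|^2-\mu\big|\le C\eps,\qquad\|z\|+\|x\|\le C.
\end{gather*}
Since $\|(\Sigma-I)\xi\|\le|\dotp{\xi,x}|$, these bounds imply
\[
\|\Sigma^{-1}v\|^2=\|v\|^2+\dotp{v,x}^2\le\|\Delta p\|^2+C\tau^2.
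\]
By~\eqref{eq:Dlower}, a large $C_1$ makes $\tau^2+\eps\sqrt\tau$ an arbitrarily small multiple of $\cD(\tau)$. Hence
\[
t^2\|\zeta\|^2-\|\Sigma^{-1}v\|^2\ge\cD(\tau)/2\qquad\text{and}\qquad\dotp{\Delta p,\Delta q}\le2\cD(\tau).
\]
We have $t\|\zeta\|\le C\sqrt\tau$ and $\|\Sigma u\|\ge\kappa\|u\|$, so~\eqref{eq:H} becomes
\[
H(u)\ge\cD(\tau)\big(\kappa\|u\|/\sqrt\tau-2\big).
\]
With $K:=3/\kappa$, this is at least $\tau^{3/2}/50$ throughout the annulus. Thus $\E\Lambda\le Ce^{-\kappa d\eps^2}$. By Jensen's inequality and Proposition~\ref{prop:compare}, the event $\cB$ occurs for a KKT triple in the cell with probability at most $Cd^3e^{-\kappa d\eps^2}$.

\emph{Step 4: all scales.} Take a union bound over the cells and over the $O(\log d)$ values $\tau=4^{-j}/C_1\ge C_1\eps$. This gives $D(u)+\|u\|\|Au\|\ge\kappa\|u\|^3$ whenever $C\sqrt\eps\le\|u\|\le r_1$, where $r_1$ is a constant. For $r_1<\|u\|\le R$, apply this bound at $r_1u/\|u\|$. Since $D$ is convex and $D(0)=0$, the left side at $u$ is at least $\kappa r_1^2\|u\|\ge\kappa(r_1/R)^2\|u\|^3$.
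\end{proof}

\begin{corollary}[Error bound]\label{cor:eb}
For every $\eps\ge\eps_d$, the following holds with probability at least $1-e^{-d\eps^2}$. If $z^*$ is the fixed point of an $R$-bounded KKT pair and $\|z-z^*\|\le R$, then
\begin{equation}\label{eq:eb}
\|z-z^*\|^2\le C\big(\|Tz-z\|+\eps\big).
\end{equation}
\end{corollary}

\begin{proof}
Take $s$ from Lemma~\ref{lem:fdrs}, and put $r:=\max\{\|x_f-x^*\|,\|s-s^*\|\}\le CR$. Apply Theorem~\ref{thm:growth} with $CR$ in place of $R$. If $r\ge C\sqrt\eps$, then~\eqref{eq:growth} and~\eqref{eq:breg} give $r^3\le Cr\,\mathrm{res}(x_f,s)$. So in all cases $r^2\le C(\mathrm{res}(x_f,s)+\eps)$. The claim follows from Lemma~\ref{lem:fdrs} and $\|Tz-z\|\le2R$.
\end{proof}

\section{Convergence rates}

In this section we fix $\eps\ge\eps_d$ and work on the event of Corollary~\ref{cor:eb}. We let $z^*$ be the fixed point of an $R$-bounded KKT pair, and we assume $\|z^0-z^*\|\le R$. The starting point may depend on $V$, $b$, and $c$. The choice $\eps=\eps_d$ gives the ranges of $k$ stated in the introduction, with probability at least $1-1/d$.

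\subsection{Nonergodic convergence rates}

\begin{theorem}[Nonergodic convergence of FDRS]\label{thm:nonergodic}
For all $k\ge0$, the iterates of Algorithm~\ref{alg:fdrs} satisfy
\begin{align*}
\|z^k-z^*\|^2+\|x_f^k-x^*\|^2&\le C\Big(\frac1{k+1}+\eps\Big),\\
\|Tz^k-z^k\|+\mathrm{err}(z^k)&\le C\Big(\frac1{k+1}+\sqrt{\frac{\eps}{k+1}}\Big).
\end{align*}
\end{theorem}

\begin{proof}
By~\eqref{eq:fejer}, the sequence $a_k:=\|z^k-z^*\|^2$ is nonincreasing. Suppose that $a_k>2C\eps$, with $C$ as in~\eqref{eq:eb}. For $j\le k$ we then have $\|Tz^j-z^j\|\ge a_j/(2C)$, and so $a_{j+1}\le a_j-\kappa a_j^2$. Hence $1/a_k\ge R^{-2}+\kappa k$. This proves the bound on $a_k$.

Next, sum~\eqref{eq:fejer} from $\lfloor k/2\rfloor$ to $k$. The residual is nonincreasing, so
\[
(k+1)\|Tz^k-z^k\|^2\le Ca_{\lfloor k/2\rfloor}\le C\Big(\frac1{k+1}+\eps\Big).
\]
Lemma~\ref{lem:fdrs} gives the remaining bounds.
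\end{proof}

\subsection{Acceleration by restarts}

Halpern's iteration from $w$ sets $y^0:=w$ and $y^{j+1}:=(w+(j+1)Ty^j)/(j+2)$. By induction, $\|y^j-z^*\|\le\|w-z^*\|$. Lieder~\cite{lieder} proved that
\begin{equation}\label{eq:halpern}
\|Ty^j-y^j\|\le\frac{2\|w-z^*\|}{j+1}.
\end{equation}
Restarting this iteration is a known way to exploit an error bound~\cite{parkryu,dly}. The schedule below uses none of the constants in ours.

\begin{algo}[Restarted FDRS]\label{alg:restart}
Set $w^0:=z^0$. For $i\ge0$, let $w^{i+1}$ be the result of $2^i$ Halpern steps from $w^i$.
\end{algo}

\begin{theorem}[Convergence of restarted FDRS]\label{thm:restart}
Algorithm~\ref{alg:restart} computes $w^i$ with $k=2^i-1$ evaluations of $T$, and
\[
\|w^i-z^*\|\le C\Big(\frac1{k+1}+\sqrt\eps\Big),\qquad
\|Tw^i-w^i\|+\mathrm{err}(w^i)\le C\Big(\frac1{(k+1)^2}+\frac{\sqrt\eps}{k+1}\Big).
\]
\end{theorem}

\begin{proof}
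Put $r_i:=\|w^i-z^*\|\le R$ and $h_i:=2^{-i}+\sqrt\eps$. By~\eqref{eq:eb} and~\eqref{eq:halpern}, $r_{i+1}^2\le C(2^{1-i}r_i+\eps)$. If $r_i\le Kh_i$, then
\[
r_{i+1}^2\le C(2K+1)h_i^2\le4C(2K+1)h_{i+1}^2.
\]
For a large constant $K\ge R$, the right side is at most $K^2h_{i+1}^2$. The first bound follows by induction. The second follows from~\eqref{eq:halpern} and Lemma~\ref{lem:fdrs}.
\end{proof}

\section{Sharpness}

The following theorem is proved in Appendix~\ref{app:sharp}.

\begin{theorem}[Optimal exponents]\label{thm:sharp}
Let $g=0$ and $f=L\|\cdot\|_1/\sqrt d$, with $L$ and $R$ as in Remark~\ref{rem:exist}. There are constants $C$ and $\delta_0$ such that, for each fixed $\delta\in(0,\delta_0]$, the following holds with probability tending to one as $d\to\infty$. An $R$-bounded KKT pair exists, and for each such pair there are $u$ and $z$ with
\[
\|u\|=\|z-z^*\|=\delta,\qquad D(u)=0,\qquad\|\Pp u\|=\|Tz-z\|\le C\delta^2.
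\]
\end{theorem}

Thus the power $3$ of $\|u\|$ in~\eqref{eq:growth} and the power $2$ of $\|z-z^*\|$ in~\eqref{eq:eb} cannot be lowered with dimension-free constants.

\begin{remark}
Randomness of $b$ and $c$ alone gives no dimension-free improvement. Write $\R^d$ as a sum of orthogonal planes. Let the subspaces $U$ and $V$ be sums of lines, one in each plane, which meet at angle $\theta$ in the first plane and are orthogonal in the others. Let $f$ be the indicator of $U$, let $g=0$, and take $\gamma=\lambda=1$. For fixed $\theta$ and large $d$, the KKT pair is bounded independently of $\theta$ with high probability. If $z^0-z^*$ is a unit vector in the first plane, then $\|Tz^k-z^k\|=\sin\theta\cos^k\theta$. For $\sin^2\theta=1/(k+1)$, this is at least $(e(k+1))^{-1/2}$.

Randomness of $V$ alone does not give Theorem~\ref{thm:growth} either. Take $b=c=0$, and let $F$ be a tiny multiple of $\|\cdot\|^2$.
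\end{remark}

\section{Conclusion}

A random constraint gives every convex problem with a bounded primal-dual solution a dimension-free error bound, down to a scale that vanishes as the dimension grows. Above that scale, the last iterate of FDRS meets the ergodic rate $O(1/k)$, and restarts give $O(1/k^2)$. The error bound has the optimal exponent. It remains open whether FDRS started independently of $V$ is faster still, and whether the results extend to structured random constraints, such as subsampled orthogonal transforms.

\appendix
\section{Proofs of technical results}

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

We use two standard inequalities in Gaussian space. For a vector-valued $\varphi$ with $\|\varphi\|\le1$ everywhere, Mehler's formula and Bessel's inequality give
\begin{equation}\label{eq:mehler}
\|\nabla\cP_\theta\varphi\|\le(e^{2\theta}-1)^{-1/2}\quad\text{pointwise}.
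\end{equation}
For a vector field $U$ and a function $\varphi$, the $L^2$ bound on the Gaussian divergence~\cite[Proposition 1.3.1]{nualart} gives
\begin{equation}\label{eq:div}
|\E\dotp{U,\nabla\varphi}|\le\|\varphi\|_2\big(\|U\|_2^2+\|\nabla U\|_2^2\big)^{1/2}.
\end{equation}

Put $Z:=I-M^2$, $\Theta:=\nabla M$, and $v:=\|M-\E M\|_2$. Let $M=\sum_jM_j$ be the Hermite expansion, and define
\[
S:=\int_0^\infty\nabla\cP_\theta M\,d\theta=\nabla\sum_{j\ge1}\frac{M_j}{j}.
\]
Because $M$ is a Hessian, the tensors $\Theta$ and $S$ are symmetric in all three indices. From the expansion,
\begin{equation}\label{eq:S}
\E\dotp{S,\Theta}=v^2,\qquad
\|S\|_2^2+\|\nabla S\|_2^2=\sum_{j\ge1}\Big(\frac1j+\frac{j-1}j\Big)\|M_j\|_2^2=v^2.
\end{equation}
Apply~\eqref{eq:mehler} to $Mw$, where $w$ is a fixed unit vector, and use $\int_0^\infty(e^{2\theta}-1)^{-1/2}d\theta=\pi/2$. By symmetry we obtain, at every point,
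\begin{equation}\label{eq:Sop}
\sum_{i,j}\Big(\sum_kS_{ijk}w_k\Big)^2\le\frac{\pi^2}{4}\|w\|^2\qquad\text{for all }w\in\R^d.
\end{equation}

Let $\Gamma_{a;ij}:=\sum_lM_{al}\Theta_{lij}$, which is symmetric in $i,j$. Differentiating $Z$ gives $-\partial_aZ_{ij}=\Gamma_{i;ja}+\Gamma_{j;ia}$. Solving for $\Gamma$, we get the Christoffel identity
\[
2\Gamma_{a;ij}=\partial_aZ_{ij}-\partial_iZ_{ja}-\partial_jZ_{ia}.
\]
Since $I=Z+M^2$, we also have $\Theta_{kij}=\sum_lZ_{kl}\Theta_{lij}+\sum_aM_{ka}\Gamma_{a;ij}$. Hence, with $U_{ija}:=\sum_kS_{ijk}M_{ka}$,
\[
\dotp{S,\Theta}=\sum_{i,j,k,l}S_{ijk}Z_{kl}\Theta_{lij}
+\frac12\sum_{i,j,a}U_{ija}\big(\partial_aZ_{ij}-\partial_iZ_{ja}-\partial_jZ_{ia}\big).
\]
By~\eqref{eq:Sop}, the first sum is at most $\frac\pi2\|Z\|\|\Theta\|$. Moreover, $\|U\|\le\|S\|$ and $\|\nabla U\|\le\|\nabla S\|+\frac\pi2\|\Theta\|$. Apply~\eqref{eq:div} to each entry of $Z$, and sum using Cauchy--Schwarz and~\eqref{eq:S}. Each of the three sums involving $U$ then has expectation at most $\|Z\|_2(v+\frac\pi2\|\Theta\|_2)$ in absolute value. Altogether,
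\[
v^2\le\frac{5\pi}4\|Z\|_2\|\Theta\|_2+\frac32\|Z\|_2\,v\le4\|Z\|_2\|\Theta\|_2+\frac98\|Z\|_2^2+\frac{v^2}2.
\]
Rearranging proves the lemma.\qed

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

Fix any $\nu>0$. The map $z\mapsto(x,s):=(\prox_{\nu F}(z),(z-\prox_{\nu F}(z))/\nu)$ parametrizes the graph of $\partial F$. For fixed $A$, the KKT triples are the solutions of $\Phi(z,y)=(b_0,c_0)$, where
\[
\Phi(z,y):=(Ax,\,-s-A^\top y)
\]
is locally Lipschitz. We apply the area formula~\cite{eg} for fixed $A$ and then average over $A$. The probability that a KKT triple lies in a given set and yields a point of $\cB$ is at most
\begin{equation}\label{eq:area}
\iint\psi(x,s,y)\;\E_{\Q_{x,s,y}}\big[\,|\det D\Phi|\,\mathbf 1_{\cB}\big]\,dy\,dz,
\end{equation}
where the integral is over that set. Here $\psi$ is the average over $A$ of the density of $(b_0,c_0)$ at $\Phi(z,y)$, and $\Q_{x,s,y}$ is the law of $A$ reweighted by this density.

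\emph{The density.} Put $X^2:=1+\|x\|^2$, $Y^2:=1+\|y\|^2$, and $W^2:=1+\|x\|^2+\|y\|^2$. Choose orthonormal bases of $\R^m$ and $\R^d$ whose first vectors are parallel to $y$ and $x$. The weight then factors over the entries of $A$, and completing squares gives
\begin{equation}\label{eq:psi}
\psi=\Big(\frac d{2\pi}\Big)^{(m+d)/2}\frac{1}{X^{m-1}Y^{d-1}W}
\exp\Big(-\frac d{2Y^2}\Big[\|s\|^2+\frac{\|y\|^2\dotp{x,s}^2}{W^2}\Big]\Big).
\end{equation}
Under $\Q_{x,s,y}$ the entries of $A$ are independent Gaussians. Their variances are $1/(dW^2)$ in the corner, $1/(dY^2)$ in the rest of the first row, $1/(dX^2)$ in the rest of the first column, and $1/d$ elsewhere. Only the first row has a nonzero mean, and its norm is at most $\|s\|$. This proves~\eqref{eq:rows}.

\emph{The Jacobian.} For almost every $z$, the Jacobian of $\prox_{\nu F}$ is symmetric with eigenvalues $\theta_i\in[0,1]$. Let $O_I$ be the matrix of its orthonormal eigenvectors with indices in $I$. A Schur complement and the Cauchy--Binet formula give
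\[
|\det D\Phi|=\nu^{m-d}\sum_{|I|=m}\ \prod_{i\in I}\theta_i\prod_{i\notin I}(1-\theta_i)\;\det(AO_I)^2,
\]
first when all $\theta_i<1$ and then by continuity. The weights in this sum add up to at most one.

Now $|\det(AO_I)|$ is at most the norm of the first row of $A$ times the volume spanned by the other rows of $AO_I$. This volume is convex in each row. By Jensen's inequality, its fourth moment does not decrease when we raise the covariance of those rows to $I/d$. For $\|s\|\le R$, it follows that
\[
\E_\Q\det(AO_I)^4\le C\,d^{-2(m-1)}\prod_{j=2}^mj(j+2).
\]
By the Cauchy--Schwarz and Minkowski inequalities and Stirling's formula,
\begin{equation}\label{eq:jac}
\E_\Q\big[\,|\det D\Phi|\,\mathbf 1_{\cB}\big]\le Cd^3\,\nu^{m-d}(\mu/e)^m\,\Q(\cB)^{1/2}.
\end{equation}

\emph{Part 1.} A ball of radius $r$ in $\R^m$ has volume at most $(2\pi e/m)^{m/2}r^m$. Take $\nu=1$, so that $\|z\|\le2R$. By~\eqref{eq:psi} and~\eqref{eq:jac}, the integral~\eqref{eq:area} is at most $Cd^3(2\sqrt eR)^dr_0^m$. Since $m\ge\rho d$, this is at most $Ce^{-d}$ for a small constant $r_0$.

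\emph{Part 2.} Take $\nu$ and $\alpha$ from~\eqref{eq:params}. Both are bounded above and below by constants. On the cell, replacing $\|x\|$ and $\|y\|$ by $\ell$ and $r$ changes~\eqref{eq:psi} by at most a constant factor. From now on, let $X,Y,W$ be computed from $\ell$ and $r$. Integrate over $\|y\|\le r+1/d$, and use $\nu\sqrt\mu\,r=X$ and $\nu Y=\alpha$. The integrand in $z$ is then at most
\[
Cd^3\Big(\frac d{2\pi\alpha^2}\Big)^{d/2}
\exp\Big(-\frac d2\Big[\mu+\frac{\|s\|^2}{Y^2}+\frac{r^2\dotp{x,s}^2}{W^2Y^2}\Big]\Big)\,\Lambda(z)^{1/2}.
\]
Recall that $z=x+\nu s$ and $X^2Y^2=W^2+\ell^2r^2$. Expanding both sides shows that, when $\|x\|=\ell$,
\[
\mu+\frac{\|s\|^2}{Y^2}+\frac{r^2\dotp{x,s}^2}{W^2Y^2}
=\frac{\|z\|^2}{\alpha^2}+\frac{r^2}{W^2\alpha^2}\big(\dotp{x,z}-\mu\alpha^2\big)^2.
\]
On the cell this identity holds up to an error $C/d$. The first term on the right produces the density of $N(0,\alpha^2I/d)$, and the second produces the exponential weight in the statement.\qed

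\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Existence of a bounded pair is Remark~\ref{rem:exist}. It suffices to find $u$ with
\begin{equation}\label{eq:box}
\|u\|=\delta,\qquad|u_i|\le|x_i^*|\ \text{ for all }i,\qquad\|\Pp u\|\le C\delta^2.
\end{equation}
Indeed, $s^*\in\partial F(x^*+u)$ then holds, so $D(u)=0$. For $z:=z^*+(P_V-\Pp)u$, formula~\eqref{eq:T} gives $x_f=x^*+u$ and $Tz-z=\Pp u$.

Pass to the model~\eqref{eq:gauss} and to a single cell, as in Step 1 of the proof of Theorem~\ref{thm:growth}. Almost surely $b_0$ is not in the span of any $m-1$ columns of $A$, so $x^*$ has at least $m$ nonzero entries. By Proposition~\ref{prop:compare}, we may now take $x$ to be the soft thresholding of $z\sim N(0,\alpha^2I/d)$, and take $A\sim\Q_{x,s,y}$. We must show that, on the event that $x$ has at least $m$ nonzero entries, a suitable $u$ exists except with probability exponentially small in $d$, for fixed $\delta$.

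The entries of $\sqrt d\,z$ have bounded density. By Chernoff's bound, we may therefore assume
\begin{equation}\label{eq:count}
\#\{i:0<|x_i|\le l\delta/\sqrt d\}\le Cl\delta d\qquad\text{for all integers }l\ge1.
\end{equation}
Choose a set $I$ of $m$ indices in the support of $x$, and let $I':=\{i\in I:|x_i|>\delta/\sqrt d\}$. Put $E_0:=\R^I\cap x^\perp$ and $E_1:=\R^{I'}\cap x^\perp$. Then $\dim E_0=m-1$, and $E_1$ has codimension at most $C\delta d$ in $E_0$. By~\eqref{eq:rows}, the last $m-1$ rows of $A$ act on $E_0$ as a square Gaussian matrix $G$.

Let $j:=\lceil K\delta d\rceil$, where $K$ is a large constant and $\delta_0$ is small relative to $1/K$. Szarek's theorem~\cite{szarek} states that the $2j$ smallest singular values of $G$ are at most $Cj/d$, except with probability $Ce^{-\kappa j^2}$. By interlacing, the $j$ smallest singular values of $G|_{E_1}$ obey the same bound. Their right singular vectors span a uniformly distributed subspace $E\subseteq E_1$. Hence all diagonal entries of $P_E$ are at most $Cj/d$, except with probability $de^{-\kappa j}$.

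Let $E'$ be the intersection of $E$ with the kernel of the first row of $A$. Then $\dim E'\ge j-1$, and $\|Au\|\le CK\delta\|u\|$ on $E'$. Draw $u\sim N(0,16\delta^2P_{E'}/j)$. Its entries vanish outside $I'$ and have variance at most $C\delta^2/d$. By \v{S}id\'ak's inequality~\cite{sidak} and~\eqref{eq:count},
\[
\Pr\big[|u_i|\le|x_i|\text{ for all }i\big]\ge\prod_{i\in I'}\Pr\big[|u_i|\le|x_i|\big]
\ge\exp\Big(-C\delta d\sum_{l\ge1}(l+1)e^{-\kappa l^2}\Big)\ge e^{-C\delta d},
\]
where $C$ does not depend on $K$. On the other hand, $\Pr[\|u\|\le\delta]\le e^{-\kappa j}\le e^{-\kappa K\delta d}$. For $K$ large, some $u\in E'$ therefore satisfies all the coordinate bounds and has $\|u\|>\delta$. Scaling it down to norm $\delta$ gives~\eqref{eq:box}, because $\|\Pp u\|\le C\|Au\|$.\qed

\end{document}
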